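# A Dimension-free Error Bound for the Blind Separation of Skewed Signals from Pairwise Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi, Liu and Cichocki proved that independent skewed sources are separated when the outputs are exactly uncorrelated and all cross-cumulants $\mathbb E\{y_iy_j^2\}$ vanish. We strengthen this criterion to a global error bound with absolute constants. Suppose that the output correlation matrix is within $1/10$ of the identity in spectral norm. If the matrix of these cross-cumulants has norm $\varepsilon\le1/120$, in units of the smallest skewness, then the composite system is within $2\varepsilon$ of a generalized permutation matrix. Neither the number of sources nor the largest skewness enters. Sources with zero skewness are also allowed, with an optimal dependence on their number. The bound extends to weakly dependent sources and to convolutive mixtures. It gives a test of separation whose sample size is linear in the number of sources, which is optimal.

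**Key Words:** blind source separation, higher-order statistics, error bounds, nonnegative matrices.

## 1 Introduction

In *blind source separation*, unknown independent signals are observed through an unknown linear mixture, and one looks for a linear map that undoes the mixture. Success has to be judged from statistics of the outputs. In an antenna array or an adaptive network these statistics never take their ideal values exactly. A criterion should therefore guarantee that a small residual means a small error, even when there are many sources.

Criteria based on cross-cumulants were developed by Comon [4] and others, for example [12]. Choi, Liu and Cichocki [3] showed that, for skewed sources, it suffices to cancel $\mathbb E\{y_iy_j\}$ and $\mathbb E\{y_iy_j^2\}$ for $i\ne j$. Ribot, Seigal and Zwiernik allow one source with zero skewness [11, Theorem 4.4]. They also proved that the criterion remains valid for generic dependent sources which themselves satisfy it [10, 11], as conjectured in [8]. These characterizations concern exact equations and exactly white outputs. Cruces, Castedo and Cichocki [5] use pairwise cumulant equations without whitening and analyze them locally. The closest quantitative result we know is the dimension-free perturbation bound of Auddy and Yuan [1]. It requires control of the whole tensor, including cumulants of three different outputs, and it compares two exactly orthogonal bases one vector at a time.

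In this paper we show that the pairwise cumulants control the whole composite matrix, linearly and independently of the dimension. No closeness to a solution is assumed. For skewed sources, the second-order equations of [3] are replaced by one coarse inequality, and the whitening error does not appear in the bound. The exact third-order results for independent sources in [3, 11] are the case of zero residuals.

The main difficulty is that a mixture of many sources is almost Gaussian, so every individual cumulant can be tiny far from separation. We show that the spectral norm of the cumulant matrix still detects every such nearly white mixture.

## 2 Signal Model and Separation Criterion

Let $x=As$ be the observation and $y=Wx=Gs$ the output, where $G=WA$ is a real $n\times n$ matrix. Unless stated otherwise, we assume the following.

**A1:** The components of $s$ are independent, with zero mean, unit variance and finite skewness $\kappa_k=\mathbb E\{s_k^3\}$.

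**A2:** For some $m\ge1$, we have $\kappa_k\neq0$ for $k\le m$, and $\kappa_k=0$ for the other $r=n-m$ sources.

Put $\kappa=\min_{k\le m}|\kappa_k|$ and $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$. With $\circ$ denoting the entrywise product,

$$R=\mathbb E\{yy^T\}=GG^T,\qquad C=\mathbb E\{y(y\circ y)^T\}=GK(G\circ G)^T. \tag{1}$$

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for either of the two. Let $\operatorname{off}(M)$ be $M$ with its diagonal set to zero. The residuals are

$$E=\operatorname{off}(C),\qquad \varepsilon=\|E\|/\kappa,\qquad \rho=\|R-I\|.$$

A *generalized permutation matrix* is a product $P\Lambda$ of a permutation matrix and a nonsingular diagonal matrix. Let $d(G)$ and $d_F(G)$ be the distances from $G$ to the set of these matrices in the two norms.

For outputs of unit variance, the main theorem of [3] says that $r=\rho=\varepsilon=0$ implies $G=P\Lambda$. The learning algorithm of [3], with target covariance $I$, is driven in the mean by two matrices:

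$$\Phi=I-R+C-C^T,\qquad L=\text{the strictly lower triangular part of }C. \tag{2}$$

They govern its feedforward and lateral connections, respectively. For that network, $G$ denotes the overall map from sources to outputs.

## 3 Analysis of the Criterion

We use two standard facts. First, $0\le M\le M'$ entrywise implies $\|M\|\le\|M'\|$. Second, if $\operatorname{row}(M)$ and $\operatorname{col}(M)$ are the largest Euclidean norms of a row and of a column, then

$$\|M\circ M'\|\le\operatorname{row}(M)\operatorname{col}(M'),\qquad \|M\circ M'\|_*\le\|M\|_*\operatorname{col}(M'). \tag{3}$$

The first inequality is Cauchy–Schwarz applied to $\sum_{i,j}(u_iM_{ij})(M'_{ij}v_j)$; see [6, Chapter 5]. It implies the second for the spectral norm, and the Frobenius case is immediate.

The proof in [3] rests on the fact that orthogonal nonnegative vectors have disjoint supports. We need two approximate forms of this fact. The second belongs to the theory of almost disjointness preserving operators [9], and we prove the version we need by the Schur test.

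**Lemma 1** *An entrywise nonnegative matrix $X$ with $p$ rows has at most $p$ columns of squared norm greater than $\|X\|^2/2$.*

**Proof of Lemma 1:** Otherwise there is a vector $v\ne0$, supported on such columns, with $Xv=0$. Let $|v|$ be its entrywise absolute value and put $M=X^TX$. Since $M_{kl}\ge0$,

$$\big\|X|v|\big\|^2=\sum_{k,l}M_{kl}\big(|v_kv_l|+v_kv_l\big)\ge2\sum_kM_{kk}v_k^2>\|X\|^2\|v\|^2,$$

which is impossible. □

**Lemma 2** *Let $X$ be entrywise nonnegative. One entry in each column can be set to zero so that the resulting matrix $N$ satisfies $\|N\|^2\le\|\operatorname{off}(XX^T)\|$.*

**Proof of Lemma 2:** Put $O=\operatorname{off}(XX^T)$. Joining the Perron vectors of the irreducible blocks of this symmetric nonnegative matrix gives a strictly positive $w$ with $Ow\le\|O\|w$. In column $k$, delete an entry that maximizes $w_jX_{jk}$ over $j$. Then, for every $i$,

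$$\sum_jw_jN_{jk}\le\sum_{j\ne i}w_jX_{jk}.$$

Multiply by $N_{ik}\le X_{ik}$ and sum over $k$. This gives $NN^Tw\le Ow\le\|O\|w$. As $w$ is strictly positive, the spectral radius of the nonnegative matrix $NN^T$ is at most $\|O\|$. □

**Theorem 1 (Main Theorem)** *Let A1 and A2 hold, let the outputs have unit variance, and suppose that*

$$\rho\le\frac1{10},\qquad \varepsilon\le\frac1{120\sqrt{r+1}}. \tag{4}$$

*Then the outputs can be reordered so that $G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}$, with $G_{11}$ of size $m\times m$, satisfies*

$$\left\|\begin{bmatrix}G_{11}-\Lambda\\G_{21}\end{bmatrix}\right\|_*\le\frac{2\|E\|_*}{\kappa}, \tag{5}$$

$$\|G_{12}\|_*\le1.2\,\|R-I\|_*+\frac{2.4\,\|E\|_*}{\kappa}, \tag{6}$$

*for a nonsingular diagonal matrix $\Lambda$. In particular, if every source is skewed, then*

$$d(G)\le2\varepsilon,\qquad d_F(G)\le2\|E\|_F/\kappa .$$

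Thus, for $r=0$ and unit-variance outputs with $\rho\le1/10$, separation is equivalent to the third-order equations $E=0$ alone.

**Proof of Main Theorem:** Changing the sign of a source leaves $R$ and $C$ unchanged. Changing the sign of an output changes the sign of one row of $C$ and preserves the norms of $E$ and $R-I$. We may also replace $K$ by $K/\kappa$ in (1). So we may assume

$$\kappa=1,\qquad\kappa_k\ge1\ \ (k\le m),\qquad \lambda_i:=C_{ii}\ge0\ \ (i\le n).$$

Put $F=G^{-T}$. By (4), the singular values of $G$ and $F$ lie in $[\sqrt{0.9},1/\sqrt{0.9}]$, and $\|G\|<1.049$. The matrix $Y=(G\circ G)K$ is entrywise nonnegative, and (1) gives

$$Y=\big(\operatorname{diag}(\lambda_i)+E^T\big)F. \tag{7}$$

Let $\delta=1/(6\sqrt{r+1})$, so that $\varepsilon\le\delta/20$. Let $B=\{i:\lambda_i>\delta\}$, and let $S$ be its complement. A subscript $B$ or $S$ selects the corresponding rows. Define

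$$\Omega=\operatorname{diag}(\lambda_i:i\in B),\qquad Z=\Omega^{-1}(E^T)_B,\qquad X=\Omega^{-1}Y_B=(I_B+Z)F. \tag{8}$$

Then $\|Z\|\le0.05$. Hence $X$ is nonnegative and has full row rank, and its singular values lie between $0.95\sqrt{0.9}>0.9$ and $1.05/\sqrt{0.9}=\sqrt{1.225}<1.107$.

**i) There are exactly $m$ outputs in $B$.** The last $r$ columns of $X$ vanish, so $|B|\le m$. Suppose that $p=m-|B|\ge1$. By Lemma 1, there is a set $\mathcal K\subseteq\{1,\dots,m\}$ of size $p$ with

$$\|Xe_k\|^2\le0.6125\qquad(k\in\mathcal K),$$

where $e_k$ is the $k$th coordinate vector. This holds trivially if $B$ is empty.

Since $F_BG_S^T=0$, the square matrix formed by stacking $F_B$ and $G_S$ has singular values at least $\sqrt{0.9}$. Replacing $F_B$ by $X$ changes it by at most $\|ZF\|\le0.05/\sqrt{0.9}$ in norm. Therefore

$$\|Xe_k\|^2+\|G_Se_k\|^2\ge0.85^2/0.9>0.8025,$$

and $\|G_Se_k\|^2>0.19$ for $k\in\mathcal K$.

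On the other hand, (7) gives $\|Y_S\|\le(\delta+\varepsilon)/\sqrt{0.9}<1.107\,\delta$. Also $|S|=r+p\le p(r+1)$. Using $\kappa_k\ge1$ on $\mathcal K$, we obtain

$$0.19\,p<\sum_{i\in S}\sum_{k\in\mathcal K}Y_{ik}\le\|Y_S\|\sqrt{p|S|}\le\frac{1.107}{6}\,p<0.185\,p.$$

This contradiction shows that $|B|=m$.

**ii) These outputs are matched with the skewed sources.** Let $X_1$ be the $m\times m$ matrix formed by the first $m$ columns of $X$. We have $XG^T=I_B+Z$, and $E$ has zero diagonal. So each row of $X$ has inner product $1$ with the corresponding row of $G$, which is a unit vector. Thus each row of $X_1$ has norm at least $1$.

It follows that the largest eigenvalue of $\operatorname{off}(X_1X_1^T)$ is at most $\|X_1\|^2-1\le0.225$. This matrix is symmetric and nonnegative, so by the Perron–Frobenius theorem

$$\|\operatorname{off}(X_1X_1^T)\|\le0.225.$$

Lemma 2 gives $X_1=D+N$, where $D$ and $N$ are nonnegative with disjoint supports, $D$ has at most one non-zero entry in each column, and $\|N\|^2\le0.225$. Since $\|N\|<0.9$, the matrix $D$ is nonsingular. Reorder the outputs so that $B=\{1,\dots,m\}$ and $D=\operatorname{diag}(d_i)$. Then $N=\operatorname{off}(X_1)$.

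The row norms give $d_i^2\ge1-\|N\|^2$. Moreover, $0\le ND\le\operatorname{off}(X_1X_1^T)$ entrywise, so $\|N\|\le0.225/\min_i d_i$. Applying these two inequalities in turn gives $d_i\ge0.88$, then $\|N\|\le0.26$, and then

$$0.965\le d_i\le1.107,\qquad\|N\|\le0.234. \tag{9}$$

Here the upper bound on $d_i$ comes from $\|X\|$.

Write $G=[G_1\ G_2]$, where $G_1$ has $m$ columns. Put $J=I_B^T$ and $\Delta=G_1-JD^{-1}$. Transposing $XG^T=I_B+Z$ gives $G_1(D+N^T)=J+Z^T$, that is,

$$\Delta D=Z^T-G_1N^T. \tag{10}$$

Hence $\|\Delta\|\le(0.05+1.049\cdot0.234)/0.965<0.31$, and $\|\Delta\|^2<0.1$.

**iii) The error is linear in the residual.** Put $K_1=\operatorname{diag}(\kappa_1,\dots,\kappa_m)$ and $V=\Omega^{-1}G_{11}K_1$. Then $X_1=G_{11}\circ V$. If $\Delta_1$ denotes the top $m$ rows of $\Delta$, it follows that

$$N=\Delta_1\circ\operatorname{off}(V). \tag{11}$$

The entries of $V$ contain the ratios $\kappa_k/\lambda_i$, which can be arbitrarily large. We bound $\operatorname{off}(V)$ by using (1) a second time.

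Let $\Gamma$ be the diagonal part of $G_{11}$, and let $H=G_{11}\circ G_{11}$. Every column of $G_1$ has squared norm at least $0.9$, and it agrees with the corresponding column of $\Delta$ off the diagonal. Hence $\Gamma_{ii}^2\ge0.8$. The rows and columns of $\operatorname{off}(G_{11})$ have norm at most $\|\Delta\|$, so (3) gives $\|H-\Gamma^2\|\le0.1$. Consequently

$$\|H^{-1}\|\le\frac1{0.7},\qquad\|H^{-1}-\Gamma^{-2}\|\le\frac{0.1}{0.7\cdot0.8}.$$

The upper left block of $C$ is $G_{11}K_1H^T=\Omega+E_{11}$. Thus $V=(I+\Omega^{-1}E_{11})H^{-T}$, where $\|\Omega^{-1}E_{11}\|\le0.05$. Therefore

$$\operatorname{col}(\operatorname{off}(V))\le\|V-\Gamma^{-2}\|\le\frac{0.1}{0.56}+\frac{0.05}{0.7}=\frac14.$$

By (3) and (11), $\|N\|_*\le\|\Delta\|_*/4$.

For $i\le m$ we also have $\lambda_i=\kappa_i\Gamma_{ii}^2/d_i\ge0.8/1.107>0.72$, so $\|Z\|_*\le\|E\|_*/0.72$. Substituting in (10) gives

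$$0.965\,\|\Delta\|_*\le\frac{\|E\|_*}{0.72}+\frac{1.049}{4}\|\Delta\|_*.$$

Hence $\|\Delta\|_*\le2\|E\|_*$, which is (5) with $\Lambda=D^{-1}$.

**iv) The remaining sources.** The matrices $G^TG-I$ and $R-I$ have the same singular values. One block of the former is $G_1^TG_2=D^{-1}G_{12}+\Delta^TG_2$. Thus

$$\|G_{12}\|_*\le1.107\big(\|R-I\|_*+1.049\,\|\Delta\|_*\big),$$

and (6) follows. □

The first consequence is that the driving terms (2) cannot even be small away from separation, however large the network is.

**Corollary 1** *Let $r=0$. For every real $n\times n$ matrix $G$,*

$$\|\Phi\|_F+\|L\|_F\ge\min\left\{\frac1{25},\ \frac{\kappa}{200},\ \frac{\kappa\,d_F(G)}4\right\}.$$

**Proof of Corollary 1:** Call the left side $v$, and suppose that $v\le\min\{1/25,\kappa/200\}$. The symmetric and skew parts of $\Phi$ are $I-R$ and $C-C^T$, so both have Frobenius norm at most $\|\Phi\|_F$. The matrix $E$ is $L+L^T$ plus the upper triangular part of $C-C^T$. Hence $\|E\|_F\le\sqrt2\,v$.

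Normalize the outputs by $Q=\operatorname{diag}(R_{ii}^{-1/2})$. The system $QG$ has $\rho\le1/24$, and its residual $QEQ^2$ has Frobenius norm at most $1.51\,v\le\kappa/120$. Theorem 1 gives $d_F(G)\le\|Q^{-1}\|\cdot3.02\,v/\kappa\le4v/\kappa$. □

Independence can be replaced by an explicit bound on the cumulants of three different sources.

**Corollary 2** *In place of A1, suppose that $s$ has zero mean, covariance $I$ and finite third moments, with $\mathbb E\{s_as_b^2\}=0$ for $a\neq b$. Let $r=0$. Let $\Theta$ be the $n\times n^2$ matrix with entries $\Theta_{a,(b,c)}=\mathbb E\{s_as_bs_c\}$ for distinct $a,b,c$, and zero otherwise. If $\|\Theta\|\le\kappa/600$, the outputs have unit variance, $\rho\le1/10$ and $\varepsilon\le1/240$, then $d(G)\le3\varepsilon$.*

**Proof of Corollary 2:** Now $C=GK(G\circ G)^T+\Psi(G,G,G)$, where

$$\Psi(G,G',G'')_{ij}=\sum_{a,b,c}\Theta_{a,(b,c)}G_{ia}G'_{jb}G''_{jc}.$$

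This is a submatrix of $G\Theta(G'\otimes G'')^T$, so its norm is at most $\|\Theta\|\|G\|\|G'\|\|G''\|$. Put $\varepsilon_0=\|\operatorname{off}(GK(G\circ G)^T)\|/\kappa$. Deleting the diagonal at most doubles the norm, so

$$\varepsilon_0\le\varepsilon+\frac{2\|\Psi(G,G,G)\|}\kappa\le\frac1{240}+\frac{2\cdot1.1^{3/2}}{600}<\frac1{120}.$$

The proof of Theorem 1 uses only the matrices in (1). It therefore gives $M=P\Lambda$ with $e:=\|G-M\|\le2\varepsilon_0\le1/60$. In particular $\|M\|\le1.07$. Since $\Psi(M,M,M)=0$, trilinearity gives $\|\Psi(G,G,G)\|\le3\cdot1.07^2\|\Theta\|e$. Hence $\varepsilon_0\le\varepsilon+e/80$, and $e\le2\varepsilon+e/40$. □

Because the constants do not depend on $n$, time can be treated as a further source index. For a finitely supported matrix sequence $M_\tau$, write $\widehat M(\omega)=\sum_\tau M_\tau e^{-\mathrm i\omega\tau}$.

**Corollary 3** *Let $s(t)$, $t\in\mathbb Z$, be independent copies of $s$, with $r=0$. Let $y(t)=\sum_\tau G_\tau s(t-\tau)$ be a finite sum whose components have unit variance. Put*

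$$R_\tau=\mathbb E\{y(\tau)y(0)^T\},\qquad C_\tau=\mathbb E\{y(\tau)(y(0)\circ y(0))^T\},$$

*and let $E_0=\operatorname{off}(C_0)$ and $E_\tau=C_\tau$ for $\tau\ne0$. Suppose that $\sup_\omega\|\widehat R(\omega)-I\|\le1/10$ and $\varepsilon:=\sup_\omega\|\widehat E(\omega)\|/\kappa\le1/120$. Then, whatever the filter length, there are $P$, $\Lambda$ and integer delays $\tau_k$ with*

$$\sup_\omega\big\|\widehat G(\omega)-P\Lambda\operatorname{diag}(e^{-\mathrm i\omega\tau_k})\big\|\le2\varepsilon.$$

**Proof of Corollary 3:** Take time modulo a large integer $\ell$. This gives an instantaneous mixture of $n\ell$ sources. Its matrices $G,R,E$ are block circulant, with blocks $G_\tau,R_\tau,E_\tau$. The norm of a block circulant matrix is the largest norm of its transform at the frequencies $2\pi j/\ell$. So Theorem 1 gives a generalized permutation matrix $M$ within $2\varepsilon\le1/60$ of $G$.

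Since $G$ has unit rows, the support of $M$ consists exactly of the positions where $|G_{ab}|>1/2$. This set is invariant under time shifts. Averaging $M$ over the shifts therefore preserves both its support and the error bound. The average has transform $P\Lambda_\ell\operatorname{diag}(e^{-\mathrm i\omega\tau_k})$, where $P$ and the $\tau_k$ do not depend on $\ell$. The diagonal entries of $\Lambda_\ell$ are bounded and bounded away from zero. Let $\ell\to\infty$ along a subsequence on which $\Lambda_\ell$ converges, and use continuity in $\omega$. □

Finally, we determine how many samples are needed to check a given separating system. The statistic below is of the type used by Chen and Qin [2], and the lower bound uses Ingster's second moment method [7].

**Theorem 2** *Let $r=0$, $n\ge2$ and $0<\eta\le1/60$. Among systems with unit-variance outputs and $\rho\le1/10$, consider testing $G=P\Lambda$ against $d(G)\ge\eta$ from $T$ independent samples of $y$. There are absolute constants $c_1,c_2>0$ with the following properties.*

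*i) If $\mathbb E\{s_k^6\}\le\mu$ for all $k$ and $T\ge c_1\mu n/(\kappa\eta)^2$, then a test using only the samples, $\kappa$ and $\eta$ has both error probabilities at most $1/4$.*

*ii) There is a fixed skewed source distribution, with all moments finite, for which no test achieves this when $T\le c_2n/\eta^2$.*

**Proof of Theorem 2:** The letter $c$ denotes absolute constants.

i) The random matrix $\xi=\operatorname{off}(y(y\circ y-\mathbf 1)^T)$ has mean $E$. Let $\Sigma$ be its covariance as a vector in $\mathbb R^{n^2}$. We first show that $\|\Sigma\|\le c\mu$.

Take $M$ with zero diagonal and $\|M\|_F=1$. Let $q_{abc}$ be the symmetrization of $\sum_{i,j}M_{ij}G_{ia}G_{jb}G_{jc}$. Then $\sum q_{abc}^2\le\|G\|^6$ and $3\sum_aq_{aab}=\sum_{i,j}M_{ij}(G_{ib}+2R_{ij}G_{jb})$. Consequently

$$\begin{aligned}\langle M,\xi\rangle={}&\sum_{a,b,c\ \mathrm{distinct}}q_{abc}s_as_bs_c+3\sum_{a\ne b}q_{aab}(s_a^2-1)s_b\\&+\sum_aq_{aaa}(s_a^3-3s_a)+2\sum_{i,j}M_{ij}R_{ij}y_j .\end{aligned}$$

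Within each of the first three sums, terms with different index sets are uncorrelated. Each of these sums thus has variance at most $c\mu$. The last has variance at most $4\|R\|^3$, by Cauchy–Schwarz. Since $\mu\ge1$, the bound on $\Sigma$ follows.

Let $U$ be the average of $\langle\xi(t),\xi(t')\rangle$ over pairs of distinct samples. Then $\mathbb E\{U\}=\|E\|_F^2$ and

$$\operatorname{Var}U=\frac{4\langle E,\Sigma E\rangle}T+\frac{2\operatorname{tr}\Sigma^2}{T(T-1)}\le\frac{c\mu\|E\|_F^2}T+\frac{c\mu^2n^2}{T^2}.$$

Under the null hypothesis $E=0$. Under the alternative, either $\varepsilon>1/120\ge\eta/2$ or Theorem 1 applies. In both cases $\|E\|_F\ge\kappa\eta/2$. Reject when $U>(\kappa\eta)^2/8$. Chebyshev's inequality gives the claim for large enough $c_1$.

ii) Let each source be $(z+w)/\sqrt2$. Here $z$ is standard normal, and $w$ is independent of $z$ and takes the values $2$ and $-1/2$ with probabilities $1/5$ and $4/5$. Put $h=\lfloor n/2\rfloor$, and form two groups $s',s''$ of $h$ sources. A leftover source is passed through unchanged. For $u,v\in\{\pm h^{-1/2}\}^h$, let

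$$y'=s',\qquad y''=bs''+\eta\,uv^Ts',\qquad b=\sqrt{1-\eta^2/h}.$$

The outputs have unit variance and $\rho\le\eta+\eta^2$. A generalized permutation matrix within $\eta$ of $G$ must be diagonal, so the block $\eta uv^T$ shows that $d(G)\ge\eta$.

Let $\mathbb P_1$ be the law of the sample for uniformly random $u,v$. Let $\mathbb P_0$ be its law when the term $\eta uv^Ts'$ is omitted. We reveal the variables $w$ of the second group to the observer, which can only make testing easier. Given these variables and $s'$, the vector $y''$ is Gaussian. The Kullback–Leibler divergence between $\mathbb P_0$ and the law for $G=I$ is then at most $cTh(1-b)^2\le cT\eta^4/h$.

For an independent copy $(\tilde u,\tilde v)$ of $(u,v)$, Gaussian integration gives

$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E_{u,v,\tilde u,\tilde v}\Big[\big(\mathbb E_{s'}e^{\theta(v^Ts')(\tilde v^Ts')}\big)^T\Big],\qquad\theta=\frac{2\eta^2u^T\tilde u}{b^2},$$

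where the outer exponent is the sample size. By Hoeffding's lemma the sources are sub-Gaussian with variance proxy at most $2$. Hence $\mathbb E\exp(|(v^Ts')(\tilde v^Ts')|/8)\le\sqrt2$. Since $|\theta|<1/16$, Taylor's formula bounds the inner expectation by $\exp(\theta v^T\tilde v+c\theta^2)$.

Both $v^T\tilde v$ and $u^T\tilde u$ are averages of $h$ independent signs. Averaging first over $v,\tilde v$ and then over $u,\tilde u$ gives

$$1+\chi^2\le\mathbb E\exp\Big[\Big(\frac{T^2}{2h}+cT\Big)\theta^2\Big]\le(1-2a)^{-1/2},\qquad a=9\eta^4\Big(\frac{T^2}{2h^2}+\frac{cT}h\Big),$$

provided $a<1/2$. For small enough $c_2$, both divergences are so small that the total variation distance between $\mathbb P_1$ and the law for $G=I$ is below $1/2$. The two error probabilities of any test then sum to more than $1/2$. □

## 4 Examples

The following exact examples show which features of Theorem 1 are necessary.

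### 4.1 Example 1: The Rate and the Threshold

Let $n=2$ and $\kappa_1=\kappa_2$, and let $G$ be the rotation by a small angle $\theta>0$. Then $d(G)=\sin\theta$ and $\varepsilon=\sin\theta\cos\theta(\cos\theta+\sin\theta)$. So the linear rate is optimal, and the factor $2$ cannot be replaced by a number below $1$.

Next let $r\ge2$ and $\kappa_1=\dots=\kappa_m$. Take $G=I_{m-1}\oplus Q$, where $Q$ is orthogonal of order $r+1$ with a constant first column. Then $\rho=0$ and $\varepsilon=r(r+1)^{-3/2}<(r+1)^{-1/2}$. Source $m$ is spread evenly over $r+1$ outputs, so the left side of (5) is at least $\sqrt{r/(r+1)}>2\varepsilon$. The threshold on $\varepsilon$ in (4) is therefore optimal up to a constant factor.

### 4.2 Example 2: No Second-order Condition

Let $n=7$ and $K=I$. Index outputs by the lines and sources by the points of the Fano plane. Put $G_{ik}=a$ if point $k$ lies on line $i$, and $G_{ik}=1$ otherwise. Then

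$$C_{ii}=3a^3+4,\qquad C_{ij}=a^3+2a^2+2a+2\quad(i\ne j).$$

The last polynomial has a root in $(-1.6,-1.5)$. At this root $C$ is diagonal and nonsingular, although $G$ has no zero entry. Normalizing the rows preserves both properties. So some restriction on $R$ is necessary.

### 4.3 Example 3: Strongly Dependent Sources

Let $u=(1,1,1)^T/\sqrt3$ and $s=wu+\sqrt{1+w}\,z$. Here $w$ is a uniform random sign and $z$ is an independent standard Gaussian vector in $u^\perp$. Then $s$ has zero mean and covariance $I$, and

$$\mathbb E\{(v^Ts)^3\}=\tfrac2{\sqrt3}\big(v_1^3+v_2^3+v_3^3-3v_1v_2v_3\big).$$

All three sources are skewed, and $\mathbb E\{s_as_b^2\}=0$ for $a\ne b$. Every rotation about $u$ preserves the law of $s$, and so has $\rho=\varepsilon=0$. Here $\|\Theta\|=\kappa/\sqrt2$, so the bound on $\Theta$ in Corollary 2 is optimal up to a constant factor.

The example also shows that non-zero skewness alone does not give uniqueness for dependent sources, contrary to the third-order case of [11, Theorem 4.1] as stated there. It does not conflict with generic uniqueness.

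### 4.4 Example 4: Higher-order Cumulants

Let $G$ be a Hadamard matrix divided by $\sqrt n$, so that $d(G)\ge\sqrt{1-1/n}$. Let all sources have $p$th cumulant $1$. The matrix of $p$th-order cumulants $\operatorname{cum}(y_i,y_j,\dots,y_j)$ is $G(G^{\circ(p-1)})^T$. It is diagonal for even $p$, and has norm $n^{(3-p)/2}$ for odd $p$. Thus the analogue of Theorem 1 fails for every $p\ge4$.

## 5 Conclusion

The exact criterion of Choi, Liu and Cichocki was strengthened to a linear error bound that is uniform in the number of skewed sources and needs only coarse whitening. The bound was extended to weakly dependent sources and convolutive mixtures, and it gave a test of separation with optimal dependence on dimension and accuracy. The rate and the dependence on the number of unskewed sources are sharp, while the numerical constants have not been optimized. Corollary 1 rules out spurious near-equilibria of the driving terms in [3], but it does not assert that the learning algorithm converges.

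## References

[1] A. Auddy and M. Yuan, "Perturbation bounds for (nearly) orthogonally decomposable tensors," arXiv:2007.09024.

[2] S. X. Chen and Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Annals of Statistics*, Vol. 38, pp. 808-835, 2010.

[3] S. Choi, R.-W. Liu, and A. Cichocki, "A spurious equilibria-free learning algorithm for the blind separation of non-zero skewness signals," *Neural Processing Letters*, Vol. 7, 1998.

[4] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, Vol. 36, pp. 287-314, 1994.

[5] S. Cruces, L. Castedo, and A. Cichocki, "Robust blind source separation algorithms using cumulants," *Neurocomputing*, Vol. 49, pp. 87-118, 2002.

[6] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[7] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

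[8] G. Mesters and P. Zwiernik, "Non-independent components analysis," *Annals of Statistics*, Vol. 52, 2024.

[9] T. Oikhberg and P. Tradacete, "Almost disjointness preservers," arXiv:1508.04074.

[10] Á. Ribot, A. Seigal, and P. Zwiernik, "Orthogonal eigenvectors and singular vectors of tensors," arXiv:2506.19009.

[11] Á. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: identifiability and algorithms," arXiv:2510.07525.

[12] J. Zhu, X.-R. Cao, and Z. Ding, "An algebraic principle for blind separation of white non-Gaussian sources," *Signal Processing*, Vol. 76, pp. 105-115, 1999.
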